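\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\avgCov}{\operatorname{avgCov}}
\newcommand{\MTP}{\mathrm{MTP}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Correlation Rounding for Approximately \(\MTP\) Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call a law \(\mu\) on \(\{0,1\}^n\) \(\delta\)-\(\MTP\) if
\(\mu(x)\mu(y)\le e^{\delta}\mu(x\wedge y)\mu(x\vee y)\) for all \(x,y\).
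For \(\delta=0\), Smirnov showed that conditioning on \(t\) random coordinates reduces the average absolute covariance to \(O(1/t)\). We construct examples for which this fails at every fixed \(\delta>0\), and we prove that they are nearly extremal. For \(n\ge4t\) and \(0\le\delta\le\log t\), the worst case is
\[
t^{-1}+\delta^{1/3}t^{-5/6},
\]
up to a factor \(O(\sqrt{\log t})\) in either direction. Thus, for fixed \(\delta>0\) and large \(n\), correlation rounding to accuracy \(\varepsilon\) takes \(\varepsilon^{-6/5+o(1)}\) coordinates in the worst case.
\end{abstract}

\maketitle

\section{Main results}\label{intro}

Fix \(\delta\ge0\). We say that a probability measure \(\mu\) on \(\{0,1\}^n\) is \(\delta\)-\(\MTP\) if
\begin{equation}\label{eq:def}
\mu(x)\mu(y)\le e^{\delta}\,\mu(x\wedge y)\,\mu(x\vee y)
\qquad
\forall x,y\in\{0,1\}^n.
\end{equation}
Here \(\wedge\) and \(\vee\) denote the coordinatewise minimum and maximum. We call \(\delta\) the defect. Defect zero is multivariate total positivity, also known as the FKG lattice condition. For positive \(\mu\), \eqref{eq:def} says that \(-\log\mu\) is approximately submodular in the sense of Chierichetti, Dasgupta, and Kumar~\cite{CDK}.
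\smallskip

For \(X\sim\mu\) and \(J\subset[n]\) with \(|J|\le n-2\), put
\[
\Gamma_J(X)
=
\avg_{\substack{i,j\in[n]\setminus J\\ i\ne j}}
\E\bigl|\Cov(X_i,X_j\mid X_J)\bigr|,
\qquad
\avgCov_{\mid t}(X)=\avg_{|J|=t}\Gamma_J(X).
\]
Smirnov~\cite{Smirnov} deduced from his MaxCut inequality that
\begin{equation}\label{eq:smirnov}
\avgCov_{\mid t}(X)\le\frac1{t+1}
\qquad\text{when }\delta=0.
\end{equation}
We ask how much defect the rate \(1/t\) can tolerate. Our main result is the following lower bound. Throughout, \(c\) and \(C\) are positive absolute constants that may change from line to line.

\begin{theorem}\label{thm:lower}
Let \(t\ge2\), \(n\ge4t\), and \(0\le\delta\le\log t\). There is a random vector \(X\in\{0,1\}^n\) with a \(\delta\)-\(\MTP\) law such that, for every \(J\subset[n]\) with \(|J|\le t\),
\[
\Gamma_J(X)\ge
c\left(\frac1t+\frac{\delta^{1/3}}{t^{5/6}\sqrt{\log t}}\right).
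\]
\end{theorem}

So the rate \(1/t\) is lost even if the lattice condition holds up to a factor \(1.001\). It cannot be recovered by choosing \(J\) well, or by conditioning on fewer coordinates. Both exponents are optimal.

\begin{theorem}\label{thm:upper}
Let \(t\ge2\), \(n\ge2t\), and \(0\le\delta\le\log t\). If \(X\in\{0,1\}^n\) has a \(\delta\)-\(\MTP\) law, then
\[
\avgCov_{\mid t}(X)\le
C\left(\frac1t+\frac{\delta^{1/3}\sqrt{\log t}}{t^{5/6}}\right).
\]
If in addition \(\delta\le t^{-1/2}\), then \(\avgCov_{\mid t}(X)\le C/t\).
\end{theorem}

For \(n\ge4t\), the rate \(1/t\) therefore survives when \(\delta\le t^{-1/2}\), and fails when
\[
\frac{\delta\sqrt t}{(\log t)^{3/2}}\longrightarrow\infty.
\]
A factor of order \(\log t\) separates the two theorems. We do not close this gap, and we do not determine the rate for \(\delta>\log t\). Earlier work, and the consequence for a conjecture of Allen, O'Donnell, and Zhou, are discussed in \S\,\ref{rounding}.
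\smallskip

The example is a Hopfield model~\cite{Hopfield} with \(R\) random patterns at inverse temperature \(\eta\asymp1/\log n\). Its covariances have size \(\eta\sqrt R/n\). We truncate its Hamiltonian outside the typical set and add a Curie--Weiss term. (A term of this kind is also used in \cite{CDK} to restore submodularity.) Together, these two changes reduce the defect to \(O((\eta R)^{3/2}/\sqrt n)\). A constant defect thus allows about \(n^{1/3}\) patterns, which explains the exponent \(5/6\).
\smallskip

For the upper bound, we read the signs of the covariance matrix as linear queries, and answer a random sample of them with noise. The likelihood of the answers is replaced by a Lipschitz envelope, to which \eqref{eq:def} can be applied. Such envelopes come from differential privacy; Fitzsimons~\cite{Fitzsimons} uses one for the transcript of a query-release algorithm. We control ours by a simple form of the coin-betting method of Orabona and P\'al~\cite{OrabonaPal}.
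\smallskip

We need the four functions theorem of Ahlswede and Daykin~\cite{AD}: if nonnegative functions on \(\{0,1\}^n\) satisfy
\begin{equation}\label{eq:hyp}
f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)
\qquad\forall x,y,
\end{equation}
then \((\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)\). Writing \(\langle\,\cdot\,\rangle\) for the mean under a \(\delta\)-\(\MTP\) law, we see that \eqref{eq:hyp} implies
\begin{equation}\label{eq:AD}
\langle f_1\rangle\langle f_2\rangle
\le e^{\delta}\langle f_3\rangle\langle f_4\rangle.
\end{equation}
The four functions theorem, applied to the fibres of a coordinate projection, also shows that marginals of a \(\delta\)-\(\MTP\) law are \(\delta\)-\(\MTP\). Conditioning on coordinates preserves \eqref{eq:def} as well.

\section{Truncated Hopfield laws}\label{hopfield}

In this section we use spins \(x\in\{-1,1\}^n\). Passing to bits divides every covariance by \(4\). We write \(|\cdot|\) for the Euclidean norm of a vector, and \(\|\cdot\|\), \(\|\cdot\|_F\) for the operator and Frobenius norms of a matrix.
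\smallskip

Set
\[
\kappa=2^{-8},\qquad \Delta=\delta\sqrt n.
\]
Until the proof of Theorem~\ref{thm:lower}, assume that \(n\) exceeds a large absolute constant and that
\begin{equation}\label{eq:regime}
\delta\le\log n,
\qquad
\Delta^{2/3}\ge2\kappa^{-2}\log n.
\end{equation}
Define
\[
\eta=\frac{\kappa}{\log n},\qquad
R=\bigl\lfloor\Delta^{2/3}\log n\bigr\rfloor,\qquad
\rho=\eta R,\qquad
\tau=\eta\sqrt R.
\]
From \eqref{eq:regime}:
\begin{equation}\label{eq:param}
\tau\ge\frac{\kappa\Delta^{1/3}}{\sqrt{2\log n}}\ge1,
\qquad
1\le\rho\le\kappa\Delta^{2/3},
\qquad
(\log n)^2\le R\le n^{2/5}.
\end{equation}

\begin{lemma}\label{patterns}
There exist \(u_1,\dots,u_n\in\{-1,1\}^R\) such that
\begin{gather}
\Bigl|\sum_{j\in A}u_j\Bigr|
\le4\max\Bigl\{\sqrt{|A|R},\ |A|\sqrt{\log n}\Bigr\}
\qquad\forall A\subset[n],\label{eq:u1}\\
\Bigl\|\sum_j u_ju_j^{\top}\Bigr\|\le2n,
\qquad
\sum_{i\ne j}(u_i\cdot u_j)^4\le9n^2R^2.\label{eq:u2}
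\end{gather}
\end{lemma}

\begin{proof}
Choose all entries independently and uniformly. If \(|A|=a\ge1\), the coordinates of \(\zeta=a^{-1/2}\sum_{j\in A}u_j\) are independent and satisfy \(\E e^{\zeta_k^2/4}\le\sqrt2\). Hence
\[
\mathbb P\bigl(|\zeta|^2>4R+12a\log n\bigr)\le n^{-3a}.
\]
By a union bound, \eqref{eq:u1} fails with probability at most \(2n^{-2}\). Next,
\[
\E\Bigl\|\sum_j u_ju_j^{\top}-nI\Bigr\|_F^2\le nR^2,
\qquad
\E(u_i\cdot u_j)^4\le3R^2\quad(i\ne j).
\]
By Markov's inequality, the two bounds in \eqref{eq:u2} fail with probabilities at most \(n^{-1/5}\) and \(1/3\).
\end{proof}

Fix such vectors. Let \(V\) be the \(R\times n\) matrix with columns \(\sqrt{\eta/n}\,u_j\). Put \(r=6\sqrt\rho\), and for \(z\in\R^R\) let
\[
G(z)=
\begin{cases}
|z|^2/2, & |z|\le r,\\
r|z|-r^2/2, & |z|>r.
\end{cases}
\]
The gradient of \(G\) is the nearest-point projection onto the ball of radius \(r\). Therefore
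\begin{equation}\label{eq:grad}
|\nabla G(z)-\nabla G(z')|\le\min\{|z-z'|,2r\}.
\end{equation}
Our example is
\[
\mu(x)\propto
\exp\left(\frac{(\one\cdot x)^2}{16n}+G(Vx)\right).
\]

\begin{lemma}\label{defect}
The law \(\mu\) is \(\delta\)-\(\MTP\).
\end{lemma}

\begin{proof}
Given \(x,y\), write
\[
z=x\wedge y,\qquad x=z+2\,\one_A,\qquad y=z+2\,\one_{A'},
\]
with \(A,A'\) disjoint. By symmetry, assume \(a=|A|\le a'=|A'|\). Put \(p=2V\one_A\) and \(q=2V\one_{A'}\). Then
\begin{align*}
\log\frac{\mu(x\wedge y)\mu(x\vee y)}{\mu(x)\mu(y)}
&=\frac{aa'}{2n}
+\int_0^1p\cdot\bigl(\nabla G(Vz+sp+q)-\nabla G(Vz+sp)\bigr)\,ds\\
&\ge\frac{aa'}{2n}-|p|\min\{|q|,2r\},
\end{align*}
by \eqref{eq:grad}. From \eqref{eq:u1}:
\[
|p|\le\frac8{\sqrt n}\max\bigl\{\sqrt{a\rho},\,a\sqrt\kappa\bigr\},
\qquad
|q|\le\frac8{\sqrt n}\max\bigl\{\sqrt{a'\rho},\,a'\sqrt\kappa\bigr\}.
\]
There are three cases. If \(a\ge\rho/\kappa\), then
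\[
|p||q|\le\frac{64\kappa\,aa'}{n}\le\frac{aa'}{2n}.
\]
If \(a'<\rho/\kappa\), then
\[
|p||q|\le\frac{64\rho\sqrt{aa'}}{n}
\le\frac{aa'}{2n}+\frac{2048\rho^2}{n}.
\]
If \(a<\rho/\kappa\le a'\), we use the truncation:
\[
|p|\min\{|q|,2r\}\le|p|\sqrt{2r|q|}
\le\left(\frac{aa'}{n}\cdot\frac{1024\,\rho r\sqrt\kappa}{\sqrt n}\right)^{1/2}
\le\frac{aa'}{2n}+\frac{192\rho^{3/2}}{\sqrt n}.
\]
Since \(\rho\le n\), in all three cases the logarithm is at least
\[
-\frac{2048\rho^{3/2}}{\sqrt n}\ge-2048\,\kappa^{3/2}\delta\ge-\delta.
\qedhere
\]
\end{proof}

To compute covariances, we remove the truncation. Let \(B\) be the matrix obtained from \(V\) by adding the row \((8n)^{-1/2}\one\), and let \(b_1,\dots,b_n\) be its columns. By \eqref{eq:u2} and \eqref{eq:param},
\begin{equation}\label{eq:B}
\|V\|^2\le2\eta,\qquad
\|B\|^2\le\frac14,\qquad
|b_j|^2\le\frac{2\rho}n,\qquad
\|B^{\top}B\|_F\le\frac18+2\tau.
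\end{equation}
Consider the Ising model
\[
\mu_0(x)\propto e^{|Bx|^2/2}.
\]

\begin{lemma}\label{close}
For every \(J\) and all distinct \(i,j\notin J\), the values of \(\E|\Cov(X_i,X_j\mid X_J)|\) under \(\mu\) and under \(\mu_0\) differ by at most \(8n^{-3}\).
\end{lemma}

\begin{proof}
The matrix \(H=B^{\top}B+V^{\top}V/(8\eta)\) is positive semidefinite, with norm at most \(1/2\) and rank at most \(R+1\). Let \(g\) be a standard Gaussian vector. Since \(\cosh s\le e^{s^2/2}\),
\[
\avg_x e^{x^{\top}Hx/2}
=\E\prod_j\cosh\bigl((H^{1/2}g)_j\bigr)
\le\det(I-H)^{-1/2}\le2^{(R+1)/2}.
\]
Also \(\avg_x e^{|Bx|^2/2}\ge1\). Markov's inequality gives
\[
\mu_0\bigl(|Vx|>r\bigr)
\le e^{-r^2/(16\eta)}\,2^{(R+1)/2}\le e^{-R}\le n^{-3}.
\]
Now \(\mu\) is proportional to \(f\mu_0\), where \(0\le f\le1\) and \(f=1\) on \(\{|Vx|\le r\}\). Both \(\mu\) and \(\mu_0\) dominate \(f\mu_0\), so
\[
\sum_x|\mu(x)-\mu_0(x)|\le2n^{-3}.
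\]
Finally, \(\E|\Cov(X_i,X_j\mid X_J)|\) is a sum, over the values of \(X_J\), of terms
\[
\frac{4\,|p_{++}p_{--}-p_{+-}p_{-+}|}{p_{++}+p_{+-}+p_{-+}+p_{--}},
\]
where the \(p_{\pm\pm}\) are joint probabilities of \((X_i,X_j,X_J)\). Without the absolute value, this expression has all partial derivatives in \([-4,4]\). So each term is \(4\)-Lipschitz in the \(\ell_1\) norm.
\end{proof}

We use the Brascamp--Lieb moment inequality~\cite[Theorem~5.1]{BL}. Suppose that \(W\) has density \(e^{-U}\) with \(\nabla^2U\succeq\sigma^{-2}I\). Then, for \(k\ge1\), the \(k\)-th absolute central moment of any linear form in \(W\) is at most its value for \(N(0,\sigma^2I)\).

\begin{lemma}\label{large}
If \(X\sim\mu\) and \(|J|\le n/4\), then \(\Gamma_J(X)\ge c\,\tau/n\).
\end{lemma}

\begin{proof}
By Lemma~\ref{close} and \(\tau\ge1\), we may take \(X\sim\mu_0\) instead. We apply the Hubbard--Stratonovich transformation. Let
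\[
W=BX+g,\qquad h_j=b_j\cdot W,
\]
where \(g\) is an independent standard Gaussian vector in \(\R^{R+1}\). The joint density of \((X,W)\) is proportional to \(e^{w\cdot Bx-|w|^2/2}\). Given \(W\), the spins are therefore independent with means \(\tanh h_j\). For distinct \(i,j\notin J\), this gives
\[
\Cov(X_i,X_j\mid X_J)=\Cov(\tanh h_i,\tanh h_j\mid X_J).
\]
The density of \(W\) is even, and its potential
\[
\frac{|w|^2}2-\sum_j\log\cosh(b_j\cdot w)
\]
has Hessian at least \(I-BB^{\top}\succeq\frac34I\). By the Brascamp--Lieb inequality,
\[
\Cov(W)\preceq\tfrac43I,
\qquad
\E h_j^2\le C\rho/n,
\qquad
\E h_j^6\le C(\rho/n)^3.
\]
Put \(\Sigma=\E\Cov(W\mid X_J)\). Since \(g\) is independent of \(X\),
\[
I\preceq\Sigma\preceq\tfrac43I.
\]
Using \(|\tanh h-h|\le|h|^3\) and Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:linear}
\E\bigl|\Cov(X_i,X_j\mid X_J)\bigr|
\ge|b_i^{\top}\Sigma b_j|-C\rho^2/n^2.
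\end{equation}

Let \(M\) and \(T\) be the principal submatrices of \(B^{\top}\Sigma B\) and \(V^{\top}V\) indexed by \([n]\setminus J\). Then \(M\succeq T\succeq0\). The matrix \(T\) has rank at most \(R\) and trace at least \(3\rho/4\). Hence
\[
\tr(TM)\ge\tr(T^2)\ge\frac{(\tr T)^2}{R}\ge\frac9{16}\tau^2.
\]
The diagonal entries contribute at most \(3\rho^2/n=3\tau^2R/n\le\tau^2/16\), and so
\[
\sum_{i\ne j}T_{ij}M_{ij}\ge\frac{\tau^2}2.
\]
Write \([\,\cdot\,]_p\) for the \(\ell_p\) norm of the off-diagonal entries. From \eqref{eq:u2} and \eqref{eq:B}:
\[
[T]_4^2\le\frac{3\tau^2}n,
\qquad
[M]_2\le\tfrac43\|B^{\top}B\|_F\le3\tau.
\]
H\"older's inequality now gives
\[
\frac{\tau^4}4\le[T]_4^2\,[M]_{4/3}^2\le[T]_4^2\,[M]_1\,[M]_2
\le\frac{9\tau^3}{n}\,[M]_1.
\]
Thus the average of \(|M_{ij}|\) over \(i\ne j\) is at least \(\tau/(36n)\). The error in \eqref{eq:linear} is negligible, because \(\rho^2/n\le n^{-1/5}\) and \(\tau\ge1\).
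\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let \(n=4t\). If \(n\) is large and \eqref{eq:regime} holds, the result follows from Lemmas~\ref{defect} and~\ref{large} and the lower bounds on \(\tau\) in \eqref{eq:param}.
\smallskip

Otherwise the claimed bound is of order \(1/t\). Take \(2t\) independent fair bits and write each of them twice. This law is \(\MTP\). Every \(J\) with \(|J|\le t\) misses at least \(t\) of the pairs, and each missed pair has conditional covariance \(1/4\). Hence \(\Gamma_J\ge1/(32t)\).
\smallskip

For general \(n\), put \(k=\lfloor n/(4t)\rfloor\). Repeat each coordinate of the example on \(4t\) bits \(k\) times, and set the remaining coordinates to zero. This preserves \eqref{eq:def}. Conditioning on \(J\) reveals a set \(J'\) of at most \(t\) original coordinates, and each pair outside \(J'\) gives \(k^2\) new pairs. Since \(n\le8tk\),
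\[
\Gamma_J\ge\frac{k^2\cdot3t(3t-1)}{n^2}\,\Gamma_{J'}\ge c\,\Gamma_{J'}.
\qedhere
\]
\end{proof}

\section{Lipschitz envelopes}\label{envelopes}

We begin with a regret bound for online linear optimization.

\begin{lemma}\label{regret}
Let \(a\ge1\) be an integer, \(\lambda>0\), and \(L\ge\max\{1,\log n\}\). There is a rule that chooses \(v_r\in\R^n\) as a function of \(g_1,\dots,g_{r-1}\) such that
\[
\sum_{r=1}^a g_r\cdot(u-v_r)\le4\lambda\sqrt{aL}\,\bigl(\|u\|_1+1\bigr)
\]
for all \(g_1,\dots,g_a\in[-\lambda,\lambda]^n\) and all \(u\in[-1,1]^n\).
\end{lemma}

\begin{proof}
By scaling, assume \(\lambda=1\). If \(a\le L\), take \(v_r=0\). Otherwise put \(\beta=\frac12\sqrt{L/a}\le\frac12\). We treat each coordinate separately and drop its index. Let
\[
P_r^{\pm}=\prod_{k\le r}(1\pm\beta g_k),
\qquad
v_r=e^{-L}\bigl(P_{r-1}^+-P_{r-1}^-\bigr),
\qquad
S=\sum_{r=1}^a g_r.
\]
Since \(\log(1+y)\ge y-y^2\) for \(|y|\le\frac12\), we have \(P_a^{\pm}\ge e^{\pm\beta S-a\beta^2}\). Also \(a\beta^2+L=\frac52\beta\sqrt{aL}\). Telescoping gives
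\begin{align*}
\sum_r g_rv_r
=\frac{e^{-L}}\beta\bigl(P_a^++P_a^--2\bigr)
&\ge\frac1\beta\exp\Bigl(\beta\bigl(|S|-\tfrac52\sqrt{aL}\bigr)\Bigr)-\frac2{\beta n}\\
&\ge\bigl(|S|-\tfrac52\sqrt{aL}\bigr)_+-\frac2{\beta n}.
\end{align*}
For \(|u|\le1\), it follows that
\[
uS-\sum_r g_rv_r\le\tfrac52\sqrt{aL}\,|u|+\frac2{\beta n}.
\]
Sum over the \(n\) coordinates and use \(2/\beta\le4\sqrt{aL}\).
\end{proof}

Let \(\phi:\R\to(-1,1)\) be the odd function with
\[
\phi(\xi)=
\begin{cases}
\xi, & 0\le\xi\le\frac12,\\
1-\frac12e^{1-2\xi}, & \xi\ge\frac12.
\end{cases}
\]
The derivative of \(\log(1+\phi)\) is continuous and nonincreasing, with values in \((0,2]\). So \(\log(1+\phi)\) is concave and \(2\)-Lipschitz.
\smallskip

With \(a\) and \(L\) as in Lemma~\ref{regret}, set
\begin{equation}\label{eq:theta}
\theta=\frac1{\sqrt{32nL}},
\qquad
s=\sqrt{\frac{2a}n}.
\end{equation}
Let \(\xi_1,\dots,\xi_n\) be affine functions on \(\R^n\) with \(\|\nabla\xi_i\|_\infty\le\theta\). A transcript is a sequence
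\[
\omega=(i_r,\sigma_r)_{r=1}^a\in\bigl([n]\times\{-1,1\}\bigr)^a.
\]
For \(x,z\in\{0,1\}^n\), define its likelihood and the envelope of the likelihood by
\[
q_\omega(x)=\prod_{r=1}^a\bigl(1+\phi(\sigma_r\xi_{i_r}(x))\bigr),
\qquad
\widehat q_\omega(z)=\max_{x\in\{0,1\}^n}q_\omega(x)\,e^{-s\|x-z\|_1}.
\]

\begin{lemma}\label{envelope}
For each \(z\in\{0,1\}^n\) there is a probability measure \(Q_z\) on transcripts such that
\[
(2n)^{-a}\,\widehat q_\omega(z)\le e^sQ_z(\omega)
\qquad\forall\omega.
\]
Under \(Q_z\), each \(i_r\) is uniform on \([n]\) conditionally on \((i_k,\sigma_k)_{k<r}\).
\end{lemma}

\begin{proof}
The functions
\[
F_r(v)=\log\bigl(1+\phi(\sigma_r\xi_{i_r}(z+v))\bigr)
\]
are concave on \(\R^n\), and \(\|\nabla F_r\|_\infty\le2\theta\). Run the rule of Lemma~\ref{regret} with \(\lambda=2\theta\) and \(g_r=\nabla F_r(v_r)\). Note that \(4\lambda\sqrt{aL}=s\). By concavity, for every \(x\in\{0,1\}^n\),
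\[
\log q_\omega(x)-\sum_rF_r(v_r)
\le\sum_r g_r\cdot(x-z-v_r)
\le s\|x-z\|_1+s.
\]
So the required inequality holds with
\[
Q_z(\omega)=\prod_{r=1}^a\frac{1+\phi(\sigma_r\xi_{i_r}(z+v_r))}{2n}.
\]
The vector \(v_r\) depends only on \(z\) and the first \(r-1\) pairs of \(\omega\). Since \(\phi\) is odd, the \(r\)-th factor sums over \(\sigma_r\) to \(1/n\). This proves the remaining assertions.
\end{proof}

\section{From envelopes to conditional covariances}\label{covariances}

For a bit vector \(x\), we now write \(|x|\) for its number of ones. The next proposition bounds the covariances of a single law, under a concentration hypothesis. Random conditioning will supply that hypothesis.

\begin{proposition}\label{prop:core}
Let \(\nu\) be a \(\delta\)-\(\MTP\) law on \(\{0,1\}^n\). Write \(\langle\,\cdot\,\rangle\) for the mean under \(\nu\), and \(\bar x=x-\langle x\rangle\). Suppose that \(b\ge1\) and
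\begin{equation}\label{eq:subg}
\log\langle e^{h\cdot\bar x}\rangle\le b+2n\|h\|_\infty^2
\qquad\forall h\in\R^n.
\end{equation}
Put
\[
\chi=\frac1n\sum_{i,j}\bigl|\langle\bar x_i\bar x_j\rangle\bigr|,
\qquad
\Delta=\delta\sqrt n.
\]
Then:
\begin{align}
\chi&\le24\,b\,(1+\Delta),\label{eq:small}\\
\chi&\le C\sqrt{b+\log n}\,\bigl(\sqrt b+\Delta^{1/3}\bigr).\label{eq:big}
\end{align}
\end{proposition}

\begin{proof}
For \(v\in[-1,1]^n\) and \(y\ge0\), \eqref{eq:subg} and Chernoff's bound give
\begin{equation}\label{eq:tail}
\nu\bigl(|v\cdot\bar x|\ge y\bigr)\le2e^{b-y^2/(8n)},
\qquad\text{and hence}\qquad
\Var(v\cdot x)\le24bn.
\end{equation}

\emph{Proof of \eqref{eq:small}.}
Fix \(i\) and an increasing event \(\mathcal U\). Let \(p_{00},p_{01},p_{10},p_{11}\) be the joint law of \((x_i,\one_{\mathcal U})\). Applying \eqref{eq:AD} to the indicators of these four events gives \(p_{10}p_{01}\le e^{\delta}p_{11}p_{00}\). Therefore
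\[
\Cov(x_i,\one_{\mathcal U})=p_{11}p_{00}-p_{10}p_{01}
\ge-\delta\,\nu(\mathcal U)\bigl(1-\nu(\mathcal U)\bigr).
\]
Let \(S_i\) be the sum of those \(x_j\) with \(\langle\bar x_i\bar x_j\rangle<0\), and let \(S_i'\) be an independent copy of \(S_i\). Summing over \(\mathcal U=\{S_i\ge k\}\), \(k\ge1\), we get
\[
\Cov(x_i,S_i)\ge-\frac\delta2\E|S_i-S_i'|\ge-\delta\sqrt{24bn}.
\]
Consequently,
\[
\chi=\frac1n\Var(|x|)-\frac2n\sum_i\Cov(x_i,S_i)
\le24b+2\Delta\sqrt{24b}.
\]

\emph{Proof of \eqref{eq:big}.}
Apply the construction of \S\,\ref{envelopes} with
\[
L=b+\log n,
\qquad
a=\bigl\lceil b+\Delta^{2/3}\bigr\rceil,
\qquad
\xi_i(x)=\theta\sum_j\operatorname{sgn}\bigl(\langle\bar x_i\bar x_j\rangle\bigr)\,\bar x_j.
\]
By \eqref{eq:tail} and \eqref{eq:theta},
\[
\bigl\langle|\xi_i-\phi(\xi_i)|\bigr\rangle
\le\bigl\langle(|\xi_i|-\tfrac12)_+\bigr\rangle
\le\int_{1/2}^\infty2e^{b-4Ly^2}\,dy\le e^{b-L}=\frac1n.
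\]
Hence
\begin{equation}\label{eq:gamma}
\gamma:=\frac1n\sum_i\bigl\langle\bar x_i\,\phi(\xi_i)\bigr\rangle\ge\theta\chi-\frac1n.
\end{equation}
We shall bound \(\gamma\) from above. For a transcript \(\omega\) and \(0\le r\le a\), put
\[
w_r(x)=\prod_{k\le r}\Bigl(1+\frac{1+\sigma_k}4\,\bar x_{i_k}\Bigr),
\qquad
Z_r=\frac{\langle w_r\,e^{s|x|}\rangle}{\langle e^{s|x|}\rangle}.
\]
Each \(w_r\) is increasing in \(x\), and its factors lie in \([\frac12,\frac32]\). Since \(\|x-x\wedge y\|_1+|y|=|x\vee y|\),
\[
q_\omega(x)w_a(x)\cdot e^{s|y|}
\le w_a(x\vee y)\,e^{s|x\vee y|}\cdot\widehat q_\omega(x\wedge y).
\]
From \eqref{eq:AD}:
\begin{equation}\label{eq:key}
\langle q_\omega w_a\rangle\le e^{\delta}\,\langle\widehat q_\omega\rangle\,Z_a.
\end{equation}
We average \eqref{eq:key} over uniform \(\omega\). On the left, the \(a\) pairs are independent, and Jensen's inequality gives
\begin{equation}\label{eq:left}
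\avg_\omega\,\langle q_\omega w_a\rangle
=\Bigl\langle\Bigl(1+\frac1{4n}\sum_i\bigl(1+\phi(\xi_i)\bigr)\bar x_i\Bigr)^a\Bigr\rangle
\ge\Bigl(1+\frac\gamma4\Bigr)^a.
\end{equation}
On the right, Lemma~\ref{envelope} gives
\begin{equation}\label{eq:right}
\avg_\omega\,\langle\widehat q_\omega\rangle\,Z_a\le e^s\max_z\E_{Q_z}Z_a.
\end{equation}

To estimate \(\E_{Q_z}Z_a\), fix the first \(r-1\) pairs of \(\omega\). Let \(\pi\) be the probability measure proportional to \(w_{r-1}e^{s|x|}\nu\), and let \(d\) be the mean of \(\bar x\) under \(\pi\). Then
\[
\frac{Z_r}{Z_{r-1}}=1+\frac{1+\sigma_r}4\,d_{i_r}\le1+\frac{|d_{i_r}|}2.
\]
The density of \(\pi\) with respect to \(\nu\) is at most \(3^ae^{s\one\cdot\bar x}\), because \(\langle e^{s\one\cdot\bar x}\rangle\ge1\). Take \(h_j=s\operatorname{sgn}(d_j)\). By Jensen's inequality and \eqref{eq:subg},
\[
s\|d\|_1\le\log\E_\pi e^{h\cdot\bar x}
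\le a\log3+b+8ns^2\le10ns^2,
\]
where we used \(b\le a=ns^2/2\). Under \(Q_z\), the index \(i_r\) is conditionally uniform. So the conditional mean of \(Z_r/Z_{r-1}\) is at most \(1+5s\), and
\[
\E_{Q_z}Z_a\le(1+5s)^a.
\]
Together with \eqref{eq:key}--\eqref{eq:right}, this yields
\[
\log\Bigl(1+\frac\gamma4\Bigr)\le\frac\delta a+6s.
\]
Since \(\gamma\le1\), we conclude that \(\gamma\le5\delta/a+30s\). From \eqref{eq:gamma} and \eqref{eq:theta}:
\[
\chi\le C\sqrt L\,\Bigl(\frac\Delta a+\sqrt a\Bigr).
\]
Our choice of \(a\) gives \eqref{eq:big}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have
\[
\avgCov_{\mid t}(X)=\avg_{|U|=2t}\avgCov_{\mid t}(X_U),
\]
and each \(X_U\) has a \(\delta\)-\(\MTP\) law. So we may assume \(n=2t\).
\smallskip

Generate a uniform \(t\)-set \(J\), independent of \(X\), by choosing a uniform perfect matching of \([2t]\) and then a uniform endpoint of each edge. Put
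\[
D=|X_{[2t]\setminus J}|-|X_J|.
\]
Given \(X\) and the matching, \(D\) is a sum of \(t\) independent symmetric variables in \([-1,1]\). Hence \(\E e^{\lambda D}\le e^{\lambda^2t/2}\) for all real \(\lambda\). Averaging over \(\lambda\sim N(0,1/(2t))\) gives
\[
\E e^{D^2/(4t)}\le\sqrt2.
\]
Condition on \((J,X_J)\). Let \(\nu\) be the conditional law of the other \(t\) coordinates, which is \(\delta\)-\(\MTP\), and let
\[
N=\E\bigl[e^{D^2/(4t)}\,\big|\,J,X_J\bigr]\ge1.
\]
Fix \(h\in\R^t\) and put \(\lambda=\|h\|_\infty\). For all \(x,y\in\{0,1\}^t\),
\[
h\cdot x-h\cdot y\le\lambda|x\vee y|-\lambda|x\wedge y|.
\]
Using Jensen's inequality, then \eqref{eq:AD}, then \(\pm\lambda D\le\lambda^2t+D^2/(4t)\), we obtain
\[
\langle e^{h\cdot\bar x}\rangle
\le\langle e^{h\cdot x}\rangle\langle e^{-h\cdot x}\rangle
\le e^{\delta}\langle e^{\lambda D}\rangle\langle e^{-\lambda D}\rangle
\le e^{\delta}N^2e^{2t\lambda^2}.
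\]
Thus Proposition~\ref{prop:core} applies to \(\nu\) in dimension \(t\), with
\[
\Delta=\delta\sqrt t,
\qquad
b=1+\delta+2\log N,
\qquad
\E b\le2+\delta.
\]
Moreover,
\[
\avgCov_{\mid t}(X)\le\frac{\E\chi}{t-1}.
\]
If \(\Delta\le1\), then \eqref{eq:small} gives \(\E\chi\le C\). If \(\Delta>1\), then \eqref{eq:big} and Cauchy--Schwarz give
\[
\E\chi\le C\sqrt{2+\delta+\log t}\,\bigl(\sqrt{2+\delta}+\Delta^{1/3}\bigr)
\le C\Delta^{1/3}\sqrt{\log t}.
\]
The last step uses \(\delta\le\log t\), which also implies \(\sqrt\delta\le\Delta^{1/3}\). Since \(\Delta^{1/3}/t=\delta^{1/3}t^{-5/6}\), both assertions are proved.
\end{proof}

\section{On the cost of correlation rounding}\label{rounding}

Let \(T_\delta(\varepsilon)\) be the least integer \(T\) with the following property: for all large \(n\), every \(\delta\)-\(\MTP\) law on \(\{0,1\}^n\) satisfies
\[
\avgCov_{\mid t}(X)\le\varepsilon
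\qquad\text{for some }t\le T.
\]
With no hypothesis on the law, \(T=O(\varepsilon^{-2})\) suffices, by Raghavendra and Tan~\cite{RT}. Allen, O'Donnell, and Zhou conjectured that \(O(\varepsilon^{-1})\) suffices; see \cite{AO}, where it is also observed that this order would be best possible. Jain, Koehler, and Risteski~\cite{JKR} refuted the conjecture and showed that the exponent \(2\) is optimal. Their example is a spin glass, and comes with no bound on the defect. Smirnov's inequality \eqref{eq:smirnov} gives \(T_0(\varepsilon)=O(\varepsilon^{-1})\).
\smallskip

For fixed \(\delta>0\), these results place the exponent between \(1\) and \(2\). Approximate FKG inequalities under other hypotheses appear in \cite{FP,MW}, but we know of no earlier work on correlation rounding under \eqref{eq:def}. The exponent turns out to be \(6/5\).

\begin{corollary}\label{cor}
For every \(\delta>0\) and all sufficiently small \(\varepsilon\), depending on \(\delta\),
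\[
c\,\delta^{2/5}\,\varepsilon^{-6/5}\Bigl(\log\frac1\varepsilon\Bigr)^{-3/5}
\le T_\delta(\varepsilon)\le
C\,\delta^{2/5}\,\varepsilon^{-6/5}\Bigl(\log\frac1\varepsilon\Bigr)^{3/5}.
\]
In particular, the conjecture of Allen, O'Donnell, and Zhou is false for \(\delta\)-\(\MTP\) laws.
\end{corollary}

\begin{proof}
Let \(t\) be the integer part of either bound. For small \(\varepsilon\), we have \(\delta\le\log t\), \(\log t\asymp\log(1/\varepsilon)\), and \(1/t=o(\varepsilon)\). For the lower bound, with \(c\) small, Theorem~\ref{thm:lower} gives a law with \(\Gamma_J>\varepsilon\) for all \(|J|\le t\). For the upper bound, with \(C\) large, Theorem~\ref{thm:upper} gives \(\avgCov_{\mid t}\le\varepsilon\).
\end{proof}

Finally, the proof of \eqref{eq:smirnov} in \cite{Smirnov} passes through the fully conditioned covariances
\[
C_{ij}=\E\bigl|\Cov\bigl(X_i,X_j\mid X_{[n]\setminus\{i,j\}}\bigr)\bigr|,
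\]
for which it gives \(\sum_{i<j}C_{ij}\le n/2\). This inequality is much less stable: a linear bound survives only for \(\delta=O(1/n)\). Indeed, the law
\[
\mu(x)=2^{-n}\bigl(1+(-1)^{|x|}\tanh(\delta/4)\bigr)
\]
is \(\delta\)-\(\MTP\), since any two of its values differ by a factor at most \(e^{\delta/2}\). A direct computation gives
\[
C_{ij}=\tfrac14\tanh(\delta/4)
\qquad(i\ne j).
\]
So Theorem~\ref{thm:upper} would be false for \(n=t+2\), and cannot be obtained from a bound on the fully conditioned covariances of all \(\delta\)-\(\MTP\) laws. This last example does not by itself obstruct rounding, since all its covariances vanish when fewer than \(n-2\) coordinates are revealed.

\end{document}
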